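# Kolmogorov Complexity Is NP-Hard up to Linear Decoding Time: A Sharp Threshold for Pessiland

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessiland is the world in which NP is hard on average but one-way functions do not exist. Hirahara and Nanashima located it between two approximation factors of a learning problem. We locate it between two decoding bounds for the Kolmogorov complexity of a single string, with no condition, oracle or unspecified bits.

Given $x\in\{0,1\}^n$ and $s$, the task is to distinguish two cases. In the first, $x$ has an $s$-bit description from which each bit of $x$ can be computed in time $n^{2/3}$. In the second, every description of length at most $s+\log^2 n$ forces the decoder to read more than $q$ bits for some bit of $x$, however long it runs.

- For $q=n^{1-\varepsilon}$, the task is NP-hard under randomized reductions, and it is hard on average if and only if NP is.
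- For $q=n$, the task is hard on average if and only if an infinitely-often one-way function exists.

The first item is our main result, and its exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{coAM}$. The proof uses no PCP theorem. It turns a formula into a linear code that can be generated locally if the formula is satisfiable, and that protects almost linearly many bits with almost linear distance otherwise.

## 1 Introduction

Does the average-case hardness of NP give rise to cryptography? Impagliazzo [Imp95] named the world in which it does not *Pessiland*. Meta-complexity suggests a way to exclude this world. One-way functions are characterized by the average-case hardness of Kolmogorov complexity problems [LP20; IRS22], and it would suffice to prove that a suitable one of these problems is NP-hard.

This plan has remained far from its target. The NP-hardness of time-bounded Kolmogorov complexity was raised by Ko [Ko91] and is still listed as open in [GNO26]. Published results change the problem or add an assumption. They allow a conditional string [ACMTV21; LP22; Hir22b], unspecified bits [Hir22a], a random oracle [Ila23] or a nondeterministic decoder [HLO26], or they assume cryptography [HIR23; HI25].

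Hirahara and Nanashima [HN26] asked how close the two kinds of hardness can be brought. They exhibited a learning problem that is NP-hard with approximation factor $\ell^{1-o(1)}$ and characterizes one-way functions with factor $O(\ell)$. They noted that the characterizations by conditional Kolmogorov complexity [LP22; LS24] leave a large gap in the time bound, and they asked for a sharp threshold for the complexity of *partial* strings. We give one for *total* strings, with the decoding bound as the parameter.

**Main Theorem** (informal). *Consider the problem of estimating the shortest description of an $n$-bit string when each bit must be decoded from at most $q$ bits of the description.*

- *NP is hard on average $\iff$ the problem is hard on average for $q=n^{1-\varepsilon}$.*
- *A one-way function exists $\iff$ the problem is hard on average for $q=n$.*

### 1.1 Kolmogorov Complexity with Bounded Decoding

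We use the random-access model of Allender et al. [ABKMR06]. A string $d$ *describes* $x\in\{0,1\}^n$ if the universal machine, with query access to $d$, satisfies $U^d(i)=x_i$ for $i\in[n]$ and $U^d(n+1)=\star$. We consider three measures.

- $\mathrm{LK}^t(x)$ is the least length of a description for which each of these computations takes at most $t$ steps.
- $\mathrm K^{[q]}(x)$ is the least length of a description for which each of them reads at most $q$ distinct bits of $d$. There is no time bound.
- $\mathrm K(x)$ is the least length of any description. This is plain Kolmogorov complexity.

**Definition 1.1.** For functions $t\le q$ and $\Delta$, the problem $\mathrm{GapMINK}[t,q,\Delta]$ has instances $(x,1^s)$, where $n=|x|$.

- **(Yes Cases)** $\mathrm{LK}^{t(n)}(x)\le s$.
- **(No Cases)** $\mathrm K^{[q(n)]}(x)>s+\Delta(n)$.

We write $\mathrm{Gap}_q\mathrm{MINK}$ for $\mathrm{GapMINK}[n^{2/3},q,\log^2n]$.

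**Theorem 1.2.** *Let $a,b,c>0$ be constants such that*
$$a\le b,\qquad b+c<1,\qquad 2(b-a)+c<1 .$$
*Then $\mathrm{GapMINK}[n^a,n^b,n^c]$ is NP-hard under randomized polynomial-time many-one reductions. The reduction never errs on satisfiable formulas.*

Three cases are worth noting. With $a=b$, computing $\mathrm{LK}^{n^a}$ is NP-hard for every $0<a<1$, even with additive error $n^{1-a-\varepsilon}$. With $a=1/2$, it is NP-hard to tell decoding time $\sqrt n$ from $n^{1-\varepsilon}$. With small $a$, the two time bounds can be separated by an arbitrary polynomial.

**Corollary 1.3.** *Let $0<\varepsilon<1/3$ and $q=n^{1-\varepsilon}$. Then $\mathrm{Gap}_q\mathrm{MINK}\in\mathsf{BPP}$ if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Moreover, $\mathrm{Gap}_q\mathrm{MINK}$ is hard on average if and only if NP is hard on average.*

Here hardness on average refers to some samplable distribution; see Section 3. The other side of the threshold follows from known techniques [IRS22; Hir18; Hir20].

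**Theorem 1.4.** *$\mathrm{Gap}_n\mathrm{MINK}$ is hard on average if and only if an infinitely-often one-way function exists. Moreover, if $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, then $\mathrm{Gap}_n\mathrm{MINK}\in\mathsf P$.*

**Corollary 1.5** (A Sharp Threshold for Pessiland). *Fix $0<\varepsilon<1/3$. We are in Pessiland if and only if $\mathrm{Gap}_q\mathrm{MINK}$ is hard on average for $q=n^{1-\varepsilon}$ and easy on average for $q=n$.*

The reduction also gives inapproximability for $\mathrm{KT}(x)=\min_t\{\mathrm{LK}^t(x)+t\}$, the measure whose average-case hardness characterizes parallel cryptography [RS21].

**Corollary 1.6.** *For every $\varepsilon>0$, approximating $\mathrm{KT}(x)$ within additive error $|x|^{1/2-\varepsilon}$ is NP-hard under randomized reductions.*

### 1.2 Locally Generated Codes

The main ingredient is a hardness result about linear codes.

**Definition 1.7.** A *marked code* is a pair $(C,I)$, where $C\subseteq\mathbb F^N$ is a linear code and $I\subseteq[N]$.

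- It is *full* if the restriction map $C\to\mathbb F^I$ is onto.
- It has *distance $D$* if every codeword that is nonzero on $I$ has weight at least $D$.
- It has *locality $h$* if there are codewords $(e_\iota)_{\iota\in I}$ such that $e_\iota|_I$ is the $\iota$-th unit vector and each coordinate is nonzero in at most $h$ of them. In particular, such a code is full.

**Theorem 1.8.** *Let $\varphi$ be a 3-CNF formula with $m$ variables and $m$ clauses, let $Q$ be a power of two, and let $h$ be an integer with $1\le h\le Q/(3200m^2)$. In time $\mathrm{poly}(Q)$ one can construct a marked code $(C,I)$ over $\mathbb F_Q$, of length $Q^2\le N\le 8mQ^2$ and with $|I|\ge hQ/(16m)$, such that:*

- *(Completeness) If $\varphi$ is satisfiable, then $(C,I)$ has locality $h$.*
- *(Soundness) If $\varphi$ is unsatisfiable, then $(C,I)$ has distance $Q^2/(6400m^3)$.*

The construction builds on OpenAI's reduction to the closest vector problem [Ope26]. From it we take the tables and their power sums, the splitting of tables by clauses, and the use of Hankel matrices and valuations. Optimal exponents are now known for finding *one* sparse codeword; see Hair and Sahai [HS26]. We need almost $N$ independent sparse codewords, spread evenly over the coordinates, together with almost linear distance in the unsatisfiable case. The related problem of sparsifying a basis was studied in [GN10].

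### 1.3 Perspective: What Remains Between the Two Bounds

The closest earlier result is that of Hirahara [Hir22b] for *conditional* complexity, where the time bound may be almost linear in the length of the condition. There the reduction decides how the condition is stored, so it can hide information from a fast decoder. A description of a total string can rearrange and re-encode everything, so our lower bound must hold for all encodings.

Our results do not exclude Pessiland. An approximation of $\mathrm K$ within $o(\log^2 n)$ solves $\mathrm{Gap}_n\mathrm{MINK}$. By a theorem of Saks and Santhanam [SS22], an honest randomized nonadaptive reduction from SAT to that problem would therefore put NP in coAM. In this sense, Theorem 1.2 reaches the largest possible exponent of $q$.

## 2 Technical Overview

The reduction outputs a uniformly random word $x$ of a binary linear code of known dimension $H$. Thus $\mathrm K(x)\approx H$ whether or not the formula is satisfiable. The formula controls only how many bits must be read to decode a description of about that length.

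**The code.** Encode an assignment by a polynomial $f$, and write the graph of $f$ in a table indexed by pairs $(p,v)$. The power sums of the columns are low-degree polynomials in $p$, and this is a linear constraint on the table. Adding multiples of a fixed polynomial to $f$ gives $Q$ disjoint graphs that encode the same assignment and tile the table. Each graph carries $h$ independent symbols through a polynomial weight. A satisfying assignment therefore gives about $hQ$ generators, with only $h$ of them at any coordinate.

For soundness, a sparse table determines a rational function of small degree, whose poles act as assignments. We cannot show that every pole respects a clause. We show that all but an $O(1/m)$ fraction do, which suffices.

**Powering.** The code also has words that vanish on $I$, and we know no sparse basis for them. In a suitable $k$-th power they cost a factor $Q^{O(1)}$ in decoding time, with an exponent independent of $k$. This is negligible for large $k$.

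**The lower bound.** Suppose that many codewords have short descriptions that are decoded with few queries. Resample a small random part of such a description. If both descriptions are valid, the codewords are typically close, so they agree on many marked bits. Hypercontractivity shows that this agreement is too unlikely. The resulting trade-off is a direct-sum version of the bound of Gál and Miltersen [GM07]. The use of hypercontractivity for codes is due to Lovett and Viola [LV12].

**Organization of This Paper.** Section 3 fixes conventions. Section 4 proves Theorem 1.8, and Section 5 proves Theorem 1.2. Section 6 derives the consequences, and Section 7 lists open problems. Appendix A answers an algorithmic question of [HN26].

## 3 Preliminaries

Logarithms are base 2. The weight of a vector is its number of nonzero coordinates. We assume that each clause has three distinct variables, and we pad formulas so that $m$ is large.

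### 3.1 Algorithmic Information

A query to $d$ takes at least one step and returns $\star$ beyond the end of $d$. We assume that $U$ is efficient in the usual sense. For every multitape machine $M$ with such queries, there is a string $\pi_M$ such that $U^{\pi_M\circ d}(i)=M^d(i)$, and $t$ steps of $M$ are simulated in $t\cdot\mathrm{polylog}(t+|d|)$ steps.

Each $d$ describes at most one string. If $t\le q$, then $\mathrm K(x)\le \mathrm K^{[q]}(x)\le\mathrm{LK}^t(x)$. For large $n=|x|$, we also have
$$\mathrm K^{[n]}(x)\le \mathrm K(x)+O(1).\tag{1}$$
Indeed, a description of length at most $n$ has at most $n$ bits to read. If $\mathrm K(x)>n$, we use the literal description.

We need the following form of hypercontractivity.

**Fact 3.1** (Small-set expansion [O'D14, Section 9.5]). *Let $d\in\{0,1\}^L$ be uniform, and obtain $d'$ by resampling each bit independently with probability $\rho$. If $A\subseteq\{0,1\}^L$ has density $\alpha$, then*
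$$\Pr[d\in A\text{ and }d'\in A]\le\alpha^{2/(2-\rho)}\le\alpha^{1+\rho/2}.$$

### 3.2 Average-Case Complexity

We consider polynomial-time samplable families $\{\mathcal D_m\}$ whose instances have size at least $m$. For GapMINK, the size is $|x|$.

A promise problem is *easy on average* if, for every such family and every polynomial $p$, some randomized polynomial-time algorithm, given $1^m$, errs on $\mathcal D_m$ with probability at most $1/p(m)$ for all large $m$. Answers outside the promise are not errors. Otherwise the problem is *hard on average*.

By standard padding, some NP language is hard on average exactly when $\mathsf{DistNP}\not\subseteq\mathsf{HeurBPP}$ [BT06]. As in [HN26], Pessiland means that this holds and that no infinitely-often one-way function exists.

## 4 NP-Hardness of Locality versus Distance

In this section we prove Theorem 1.8.

### 4.1 The Code

Let $\mathbb F=\mathbb F_Q$. Choose distinct $\alpha_1,\dots,\alpha_m\in\mathbb F$, one for each variable, and let $P$ be the set of remaining field elements. Put $T=2\lfloor Q/(16m)\rfloor$. Then
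$$\frac{Q}{16m}\le T\le\frac Q{8m},\qquad h\le \frac T{200m},\qquad |P|-3mT\ge \frac Q2.\tag{2}$$
Fix $P_0\subseteq P$ of size $h$ and $V_0\subseteq\mathbb F$ of size $T$.

A *table* is a function $w\colon P\times\mathbb F\to\mathbb F$. A codeword consists of a *main table* $w_0$ and a *clause table* $w_{\kappa,\beta}$ for each clause $\kappa$ and each of the seven assignments $\beta$ to its variables that satisfy it. We impose four conditions.

**(C1)** For every table $w$ and every $0\le j\le 2T$, there is a polynomial $\mu_j\in\mathbb F[X]$ of degree less than $h+mj$ such that
$$\mu_j(p)=\sum_{v\in\mathbb F} w(p,v)\,v^j\qquad\text{for all }p\in P.$$

Here $0^0=1$. The polynomials $\mu_j$ are unique because $h+2mT\le 3mT<|P|$. Let $\mathbb L=\mathbb F(X)$. Each table defines an $\mathbb L$-linear functional $\Lambda$ on the polynomials in $\mathbb L[Y]$ of degree at most $2T$, by $\Lambda(Y^j)=\mu_j$.

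**(C2)** For the table $w_{\kappa,\beta}$, every variable $i$ of $\kappa$ and every $0\le j\le T$, the polynomial $\Lambda((Y-\beta_i)^j)$ is divisible by $(X-\alpha_i)^j$.

**(C3)** For every clause $\kappa$, we have $w_0=\sum_\beta w_{\kappa,\beta}$.

**(C4)** The main table vanishes on $P_0\times(\mathbb F\setminus V_0)$.

These conditions are linear over $\mathbb F$, so a basis of the resulting code $C$ can be computed in time $\mathrm{poly}(Q)$. Its length is $N=(7m+1)|P|Q$. Let $I$ consist of the coordinates $P_0\times V_0$ of the main table. The bounds on $N$ and $|I|=hT$ follow from (2).

### 4.2 Completeness

Let $z$ satisfy $\varphi$. Let $f$ have degree less than $m$ and satisfy $f(\alpha_i)=z_i$. For $\tau\in\mathbb F$, put
$$f_\tau=f+\tau\prod_{i=1}^m(X-\alpha_i).$$
For every $(p,v)\in P\times\mathbb F$, exactly one $\tau$ satisfies $f_\tau(p)=v$.

Fix $\iota=(p_0,v_0)\in I$, and choose $\tau$ with $f_\tau(p_0)=v_0$. Let $g$ be the polynomial of degree less than $h$ that is $1$ at $p_0$ and $0$ on the rest of $P_0$. Define
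$$w(p,v)=g(p)\cdot\mathbf 1[v=f_\tau(p)].$$
The word $e_\iota$ has $w$ as its main table and as its table $(\kappa,z|_\kappa)$ for every clause $\kappa$. Its other tables are zero.

For $w$ we have $\mu_j=gf_\tau^j$, which gives (C1). We also have $\Lambda((Y-z_i)^j)=g\cdot(f_\tau-z_i)^j$, which gives (C2). Conditions (C3) and (C4) hold by construction, and $e_\iota|_I$ is the $\iota$-th unit vector.

A coordinate $(p,v)$ of any table determines $\tau$, and $\tau$ together with $p_0$ determines $v_0$. Hence at most $h$ of the words $e_\iota$ are nonzero at that coordinate.

### 4.3 Soundness

Let $\varphi$ be unsatisfiable, and fix a codeword of weight at most $D_0=TQ/(400m^2)$. We show that it vanishes on $I$. This suffices because $D_0\ge Q^2/(6400m^3)$.

Call $F\in\mathbb L(Y)$ *proper* if it has an expansion $\sum_{j\ge0}\bar\mu_jY^{-j-1}$. Let $\deg F$ be the degree of its reduced denominator. This is its number of poles in the algebraic closure $\overline{\mathbb L}$. Poles are always counted with multiplicity. A proper function of degree $0$ is zero.

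**Lemma 4.1.** *For each table of the codeword, there is a proper $F$ with $\deg F\le T/(200m^2)$ and $\bar\mu_j=\mu_j$ for $0\le j\le T$.*

*Proof.* Let $r$ be the rank over $\mathbb L$ of the matrix $(\mu_{j+j'})_{0\le j,j'\le T}$. Let $n_p$ be the weight of $w(p,\cdot)$. At $X=p$, the matrix is a sum of $n_p$ matrices of rank one. Every $r\times r$ minor therefore vanishes at $p$ to order at least $r-n_p$.

A nonzero such minor has degree at most $3mTr$. Summing over $p\in P$ gives $r|P|-D_0\le 3mTr$. By (2),
$$r\le 2D_0/Q=T/(200m^2).$$

The first $r+1$ columns are linearly dependent. Hence, for some $r'\le r$, the sequence $\mu_0,\dots,\mu_{T+r'}$ satisfies a monic linear recurrence of order $r'$ over $\mathbb L$. Extend the sequence by this recurrence to obtain $(\bar\mu_j)$. Then $\sum_j\bar\mu_jY^{-j-1}$ is rational of degree at most $r'$. □

Denote these functions by $F_0$ and $F_{\kappa,\beta}$. For every clause $\kappa$,
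$$F_0=\sum_\beta F_{\kappa,\beta}.\tag{3}$$
Indeed, the difference is proper and has degree at most $8T/(200m^2)\le T$. By (C3), its first $T+1$ coefficients vanish, so it is zero.

For each $i\in[m]$, extend the order of vanishing at $\alpha_i$ to a valuation $\nu_i$ on $\overline{\mathbb L}$, with $\nu_i(X-\alpha_i)=1$. We use the same $\nu_i$ for all tables.

**Lemma 4.2.** *Let $i$ be a variable of $\kappa$, and let $r=\deg F_{\kappa,\beta}$. At most $r/(50m)$ poles $y$ of $F_{\kappa,\beta}$ satisfy $\nu_i(y-\beta_i)\le0$.*

*Proof.* Assume $r>0$. Write $F=F_{\kappa,\beta}$, and let $A$ be its monic reduced denominator, with roots $y_1,\dots,y_r$. Define a functional $\bar\Lambda$ on $\mathbb L[Y]$ by $\bar\Lambda(Y^j)=\bar\mu_j$.

A polynomial $B$ satisfies $\bar\Lambda(BY^j)=0$ for all $j\ge0$ exactly when $BF$ is a polynomial, that is, when $A$ divides $B$. Thus $(B,B')\mapsto\bar\Lambda(BB')$ is a nondegenerate bilinear form on $\mathbb L[Y]/(A)$. Its determinant
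$$\Theta=\det(\mu_{j+j'})_{0\le j,j'<r}$$
is a nonzero element of $\mathbb F[X]$ of degree at most $r(h+mr)$. Multiplication by $B$ on $\mathbb L[Y]/(A)$ has determinant $\prod_l B(y_l)$. Therefore
$$\det\big(\bar\Lambda(BY^{j+j'})\big)_{0\le j,j'<r}=\Theta\prod_{l=1}^rB(y_l).\tag{4}$$

Put $Z=(Y-\beta_i)/(X-\alpha_i)$. For each $l$, at most one $\gamma\in\mathbb F$ satisfies $\nu_i(Z(y_l)-\gamma)>0$. Since $r<Q$, we can choose $\gamma$ such that $\nu_i(Z(y_l)-\gamma)\le0$ for every $l$.

Apply (4) with $B=(Z-\gamma)^{T/2}$. Since $Y=\beta_i+(X-\alpha_i)Z$, each $BY^{j+j'}$ is an $\mathbb F[X]$-linear combination of $1,Z,\dots,Z^T$. By (C2), the left side of (4) lies in $\mathbb F[X]$. Hence
$$0\le\nu_i(\Theta)+\frac T2\sum_{l=1}^r\nu_i(Z(y_l)-\gamma).$$
Every term of the sum is nonpositive, and it is at most $-1$ when $\nu_i(y_l-\beta_i)\le0$. The number of such $l$ is therefore at most
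$$\frac{2\deg\Theta}T\le\frac{2r(h+mr)}T\le\frac r{50m},$$
by (2) and Lemma 4.1. □

*Completing the proof of Theorem 1.8.* Call $y\in\overline{\mathbb L}$ *stray* for $(\kappa,\beta)$ if $\nu_i(y-\beta_i)\le0$ for some variable $i$ of $\kappa$. Let $r^*$ be the largest degree among the functions $F_{\kappa,\beta}$. By Lemma 4.2, the seven functions of any one clause have at most $21r^*/(50m)$ stray poles in total.

Each $y$ defines an assignment $z(y)$, in which $z(y)_i=1$ exactly when $\nu_i(y-1)>0$. The inequalities $\nu_i(y)>0$ and $\nu_i(y-1)>0$ cannot both hold. So if $y$ is not stray for $(\kappa,\beta)$, then $\beta=z(y)|_\kappa$. We use this in two ways.

First, $z(y)$ violates some clause, and $y$ is stray for all seven tables of that clause. By (3), the order of a pole of $F_0$ at $y$ is at most the total order of the stray poles of that clause at $y$. Summing over $y$ gives
$$\deg F_0\le m\cdot\frac{21r^*}{50m}=\frac{21}{50}r^*.$$

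Second, choose $(\kappa,\beta)$ with $\deg F_{\kappa,\beta}=r^*$. A point that is not stray for this table is stray for the other six tables of $\kappa$. By (3), the pole order of $F_{\kappa,\beta}$ there is at most that of $F_0$ plus those of the other six functions. Adding the stray poles of $F_{\kappa,\beta}$ itself gives
$$r^*\le\deg F_0+\frac{21r^*}{50m}\le\frac{42}{50}r^*.$$

Thus $r^*=0$, and so $F_0=0$. By (C4), for every $p\in P_0$ and $0\le j<T$,
$$\sum_{v\in V_0}w_0(p,v)v^j=0.$$
This Vandermonde system is nonsingular, so the codeword vanishes on $I$. □

## 5 From Marked Codes to Kolmogorov Complexity

### 5.1 Powers of a Marked Code

Let $(C,I)$ be a full marked code of length $N$, and let $k$ be a positive integer. Put $\Omega_j=[N]^j\times I^{k-j}$, so that
$$I^k=\Omega_0\subseteq\dots\subseteq\Omega_k=[N]^k.$$
A *$j$-line* is a subset of $\Omega_j$ obtained by fixing every coordinate except the $j$-th. Let $C^{(k)}$ consist of the arrays on $[N]^k$ whose restriction to every $j$-line belongs to $C$, for all $j\in[k]$.

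**Lemma 5.1.** *The marked code $(C^{(k)},I^k)$ is full, and the following hold.*

*(a) If $(C,I)$ has distance $D$, then $(C^{(k)},I^k)$ has distance $D^k$.*

*(b) If $(C,I)$ has locality $h$, then every word of $C^{(k)}$ can be stored as exactly $\dim C^{(k)}$ field elements so that, given a suitable basis of $C$, any entry is computed by a recursion with at most $(k+1)h^k$ calls. Each call forms a linear combination of at most $N$ elements.*

*Proof.* Choose codewords $e_\iota$ that restrict to the unit vectors on $I$. Let $g_1,\dots,g_R$ be a basis of the codewords that vanish on $I$. Every $y\in C$ has a unique expression
$$y=\sum_{\iota\in I}y_\iota e_\iota+\sum_{l=1}^R\xi_l g_l.\tag{5}$$

The $j$-lines partition $\Omega_j$, and each meets $\Omega_{j-1}$ exactly in its marked positions. A word of $C^{(k)}$ is therefore specified uniquely by arbitrary values on $I^k$ and arbitrary coefficients $\xi_1,\dots,\xi_R$ for each line. This proves fullness, and the number of these parameters is $\dim C^{(k)}$.

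For (b), use the words $e_\iota$ that witness locality, and store these parameters. An entry in $\Omega_0$ is stored directly. By (5), an entry in $\Omega_j$ is a linear combination of $R$ stored elements and at most $h$ entries in $\Omega_{j-1}$.

For (a), fix a word that is nonzero on $I^k$. Call a prefix in $[N]^j$ *live* if it extends to a position of $\Omega_j$ at which the word is nonzero. The empty prefix is live. A live prefix of length $j-1$ yields a $j$-line that is nonzero at a marked position. That line has at least $D$ nonzero entries, so the prefix has at least $D$ live extensions of length $j$. Hence there are at least $D^k$ live prefixes of length $k$. □

### 5.2 A Lower Bound for All Short Descriptions

**Lemma 5.2.** *Let $B$ be a full binary marked code of length $N'$, with $M$ marked coordinates and distance $\delta N'$. Let $1\le q\le\delta M/100$. Let $x$ be the concatenation of $G$ independent uniform words of $B$, and put $H=G\dim B$. Then*
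$$\Pr\big[\mathrm K^{[q]}(x)\le H+G\big]\le(2G+2)2^{-G}.$$

*Proof.* Descriptions of length at most $H-G$ account for probability less than $2^{1-G}$. It suffices to show that each length $L$ with $H-G<L\le H+G$ accounts for probability less than $2^{-G}$.

Suppose otherwise. For each word of $B^G$ that has a length-$L$ description decoded with at most $q$ queries, choose one such description. The chosen descriptions form a set $S\subseteq\{0,1\}^L$ of density $\sigma\ge2^{-2G}$. Write $x(d)$ for the word described by $d\in S$, and put $n=GN'$.

Let $\rho=\delta/(4q)$, so that $\rho M\ge25$. Let $J\subseteq[L]$ contain each position independently with probability $\rho$. Choose $d\in\{0,1\}^L$ uniformly, and obtain $d'$ by resampling the bits in $J$.

Call $(J,d)$ *quiet* if $d\in S$ and at most $\delta n/2$ of the computations $U^d(1),\dots,U^d(n)$ read a bit in $J$. For fixed $d\in S$, each computation does so with probability at most $\rho q=\delta/4$. By Markov's inequality, $(J,d)$ is quiet with probability at least $\sigma/2$.

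Given $J$ and the bits outside $J$, the strings $d$ and $d'$ are independent and identically distributed. By Cauchy–Schwarz,
$$\Pr[(J,d)\text{ and }(J,d')\text{ are both quiet}]\ge\sigma^2/4.\tag{6}$$

A computation that avoids $J$ gives the same answer on $d$ and $d'$. On the event in (6), the words $x(d)$ and $x(d')$ therefore differ in at most $\delta N'G/2$ positions. By the distance assumption, their marked bits agree on some set $\Gamma$ of $\lceil G/2\rceil$ blocks.

Fix $\Gamma$, and partition $S$ according to the marked bits of $x(d)$ in these blocks. Since $B$ is full and $d\mapsto x(d)$ is injective on $S$, each part has at most $2^{H-MG/2}$ elements. Its density is thus at most $2^{G-MG/2}$. By Fact 3.1, the probability that $d$ and $d'$ lie in the same part is at most $\sigma\,2^{(\rho/2)(G-MG/2)}$.

There are at most $2^G$ choices of $\Gamma$. Comparing with (6), we obtain
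$$\sigma\le2^{\,2+G+\rho G/2-\rho MG/4}\le2^{\,4G-25G/4}<2^{-2G},$$
a contradiction. □

### 5.3 Proof of Theorem 1.2

**Parameters.** Choose a rational $c'>c$ with $b+c'<1$ and $2(b-a)+c'<1$. Put $u=(1-c')/2$. Then $b-u<\min\{a,u\}$, so there is a rational $a'$ with
$$\max\{0,b-u\}<a'<\min\{a,u\}.$$
Let $k$ be a sufficiently large constant. Given $\varphi$, let $Q=2^\lambda$ satisfy $m^k\le Q<2m^k$, and put
$$W=Q^{k/u},\qquad h=\lfloor Q^{a'/u}\rfloor,\qquad G=\lceil W^{c'}\rceil .$$
Since $a'<u$, we have $h\le Q/(3200m^2)$ for large $k$ and $m$.

In the estimates below, the constants in $O(1/k)$ do not depend on $k$, and $m$ is large in terms of $k$. Every factor $Q^{O(1)}$ or $m^{O(k)}$ is then $W^{O(1/k)}$.

**The reduction.** Compute $(C,I)$ by Theorem 1.8, and put $n=G\lambda N^k$. Since $c'+2u=1$,
$$W\le n\le W^{1+O(1/k)}.$$

If $(C,I)$ is not full, then $\varphi$ is unsatisfiable. In that case output a uniform $x\in\{0,1\}^n$ and $s=0$. This is a No instance except with probability $2^{n^c+1-n}$.

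Otherwise, write each field element as $\lambda$ bits in a fixed basis. This turns $(C^{(k)},I^k)$ into a full binary marked code $B$. Let $x$ be the concatenation of $G$ independent uniform words of $B$. Output $(x,1^s)$, where
$$H=G\dim B,\qquad s=H+Q^8.$$
By Gaussian elimination, this takes polynomial time.

**Completeness.** Suppose that $\varphi$ is satisfiable. Describe $x$ by a fixed program, a self-delimiting header, and the $H$ bits given by Lemma 5.1(b) for the $G$ blocks. The header lists the parameters, the representation of $\mathbb F$, and the basis in (5). Since $N\le Q^3$, the program and header take at most $Q^8$ bits.

On input $i$, the decoder reads the header and outputs $\star$ if $i>n$. Otherwise it finds the block, entry and bit indexed by $i$, and runs the recursion of Lemma 5.1(b). The stored elements are laid out in rectangular arrays, so their addresses are computed in time $\mathrm{polylog}(n)$. The total time on $U$ is at most
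$$h^kQ^{O(1)}\,\mathrm{polylog}(n)\le W^{a'+O(1/k)}\le n^a.$$
Thus every output is a Yes instance.

**Soundness.** Suppose that $\varphi$ is unsatisfiable and $(C,I)$ is full. Put $D=Q^2/(6400m^3)$. The code $B$ has $M=\lambda|I|^k$ marked bits and relative distance $\delta=(D/N)^k/\lambda$. Hence
$$\delta M=\Big(\frac{|I|D}N\Big)^k\ge\Big(\frac{hQ}{10^6m^5}\Big)^k\ge W^{a'+u-O(1/k)}\ge100\,n^b,$$
because $a'+u>b$. Since $c'>c$, we also have $G\ge Q^8+n^c$. By Lemma 5.2, except with probability $(2G+2)2^{-G}\le 2^{-m}$,
$$\mathrm K^{[n^b]}(x)>H+G\ge s+n^c .$$
This proves the theorem. □

We record one more property of the reduction. Counting gives $\mathrm K(x)\ge H-m$ except with probability $2^{-m}$, and $Q^8+m\le n^a$. Therefore, with probability at least $1-2^{-m}$,
$$\mathrm K(x)\ge s-n^a.\tag{7}$$
This is trivial in the case where the reduction outputs $s=0$.

## 6 Consequences

### 6.1 Below the Threshold

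*Proof of Corollary 1.3.* Apply Theorem 1.2 with $a=2/3$, $b=1-\varepsilon$ and $c=\varepsilon/2$. Since $n^c\ge\log^2n$ for large $n$, the problem $\mathrm{Gap}_q\mathrm{MINK}$ is NP-hard. Its Yes instances form an NP language that contains no No instance. This proves the worst-case equivalence. It also shows that the problem is easy on average if NP is.

Conversely, take an NP language and a samplable family $\{\mathcal D_m\}$. Applying the reduction to a sample gives a samplable family of instances with $|x|\ge m$. An algorithm with error $1/p(m)$ on the new family decides the language on $\mathcal D_m$ with error at most $1/p(m)+2^{-m}$. □

*Proof of Corollary 1.6.* Assume $\varepsilon<1/4$. Apply the reduction with $a=1/4$ and $b=c=(1-\varepsilon)/2$. If $\varphi$ is satisfiable, then $\mathrm{KT}(x)\le s+n^{1/4}$.

Otherwise, with high probability, the output is a No instance and (7) holds. A description with decoding time at most $n^b$ then has length greater than $s+n^b$. Every other description has length at least $s-n^{1/4}$ and time greater than $n^b$. Thus $\mathrm{KT}(x)>s+n^b-n^{1/4}$. For large $n$, the gap exceeds $2n^{1/2-\varepsilon}$. □

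### 6.2 At the Threshold

We use two known results.

**Lemma 6.1** ([IL89; IL90]; see [IRS22]). *Suppose that no infinitely-often one-way function exists. For every samplable $\{\mathcal D_m\}$ and every polynomial $p$, some randomized polynomial-time algorithm, given $1^m$ and $z\sim\mathcal D_m$, estimates $\mathcal D_m(z)$ within a constant factor with probability at least $1-1/p(m)$ for all large $m$.*

**Lemma 6.2** ([Hir18; Hir20]). *If $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, then some polynomial-time algorithm accepts $(x,1^t,1^s)$ whenever a program of length at most $s$ prints $x$ in $t$ steps, and rejects whenever $\mathrm K(x)>s+O(\log(|x|+t))$.*

*Proof of Theorem 1.4.* The equivalence follows the argument of [IRS22]. Suppose first that no infinitely-often one-way function exists. For $z=(x,1^s)$ in the support of $\mathcal D_m$, put $n=|x|$ and $\ell(z)=-\log\mathcal D_m(z)$. Estimate $\ell(z)$ within $O(1)$ by Lemma 6.1, and accept if the estimate is at most $s+\frac12\log^2n$. Consider a run in which the estimate is accurate.

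The instance $z$ is among the $2^{\ell(z)}$ most likely outputs of the sampler, so $\mathrm K(x)\le\ell(z)+O(\log m)$. By (1), a No instance therefore has $\ell(z)>s+\log^2n-O(\log m)$ and is rejected.

A rejected Yes instance has probability $O(2^{-s-(\log^2m)/2})$. For each of the polynomially many values of $s$, there are fewer than $2^{s+1}$ Yes instances. The rejected ones thus have negligible total probability, and the problem is easy on average.

Suppose next that an infinitely-often one-way function exists. By [HILL99], there is a generator from $m$ to $2m$ bits that is secure infinitely often. Let $x$ be the concatenation of $m^e$ independent outputs, where $e$ is a large constant, and let $s=\lceil2n/3\rceil$. Storing the seeds shows that $(x,1^s)$ is a Yes instance. A uniform string of the same length gives a No instance with probability $1-o(1)$. An algorithm with small error on the equal mixture of these two distributions distinguishes them for all large $m$. A hybrid argument then contradicts the security of the generator.

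Finally, suppose that $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. The string in a Yes instance is printed in polynomial time by a program of length $s+O(\log n)$. By (1), a No instance has $\mathrm K(x)>s+\log^2n-O(1)$. Lemma 6.2 separates the two cases for all large $n$. □

Corollary 1.5 follows from Corollary 1.3 and Theorem 1.4.

## 7 Open Problems

- Is it NP-hard to distinguish decoding time $n^\varepsilon$ from $n^{1-\varepsilon}$? Our ratio between the two bounds approaches $\sqrt n$.
- Can the additive gap in description length be made multiplicative? Lemma 5.2 stops at the Gál–Miltersen trade-off $b+c<1$.
- Is time-bounded Kolmogorov complexity NP-hard when the decoder prints the whole string and has time to read its whole description? Query lower bounds do not settle this question, or the corresponding one for circuit size.

## A A Linear-Factor Algorithm for Monotone Juntas

The threshold of [HN26] is built on the following problem, called CMMSA. The input consists of monotone functions, each on at most $\ell$ variables and given by its truth table, together with nonnegative weights $w_i$ and a bound $s$. In a Yes instance, an assignment of weight at most $s$ satisfies a $1-\varepsilon$ fraction of the functions. In a No instance, no assignment of weight at most $\sigma s$ satisfies a $\gamma$ fraction.

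Open Question 1.11 of [HN26] asks for an average-polynomial-time algorithm when $\sigma=2^{0.6\ell}$, $\gamma=1/8$ and $\varepsilon=o(1)$. The standard rounding for hitting set answers it for all large $\ell$, in the worst case.

**Proposition A.1.** *If $\sigma\ge2\ell$ and $\gamma\le1-2\varepsilon$, then the problem is in $\mathsf P$.*

*Proof.* Call a subset $A$ of the variables of a function $\psi$ *blocking* if setting all of $A$ to zero forces $\psi=0$. Accept if there are reals $x_i,z_\psi\in[0,1]$ such that
$$\sum_iw_ix_i\le s,\qquad \mathbb E_\psi[z_\psi]\ge1-\varepsilon,\qquad \sum_{i\in A}x_i\ge z_\psi\ \text{ for every }\psi\text{ and every blocking set }A\text{ of }\psi.$$
This linear program has polynomial size, and a Yes instance gives an integral solution.

Given any solution, set variable $i$ to one exactly when $x_i\ge1/(2\ell)$. This assignment has weight at most $2\ell s$. If it falsifies $\psi$, then the zero variables of $\psi$ form a blocking set by monotonicity, so $z_\psi<1/2$. By Markov's inequality, this happens for at most a $2\varepsilon$ fraction of the functions. Hence the input is not a No instance. □
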